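# Optimal Almost Sure Rates and Time-Uniform Error Tails in the Identification of Binary-Valued Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how close to the true parameter the whole trajectory of an estimator can stay, for a binary-valued moving average system. The inputs are deterministic, bounded and uniformly persistently exciting. The noise is i.i.d. with a known density that is positive, bounded and locally Lipschitz.

The main result is a time-uniform counterpart of the Cramér–Rao bound. Given any sequence of symmetric convex error regions, every estimator leaves them with at least half the probability with which one fixed projection-free recursion does. The comparison is averaged over a small cube of parameters, covers the times from $k$ to $\exp(k^\gamma)$, and holds up to polynomially small terms.

Consequently, at almost every parameter, this recursion inherits every regular almost sure error bound of any other estimator, up to $o(k^{-1/2})$. An integral test decides which slowly growing envelopes are attainable. The factor one half is sharp. For componentwise bands of iterated-logarithm type, a rate-limited recursion attains the minimax exit probability asymptotically. For log-concave noise, this is half the exit probability of maximum likelihood.

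## I. Introduction

A binary sensor reports only whether a signal lies below a threshold. Switching oxygen sensors and one-bit links are standard examples, and identification from such data has been studied systematically since [2]. An online estimate is used at every step, so its guarantee should cover all later times at once. The natural criteria are therefore almost sure rates and the probability that the error ever leaves a prescribed region.

Guo and Zhao [3] gave a recursive algorithm that projects onto a known compact set. Ke, Wang, Zhao and Zhang [1] removed the projection and bounded the tail of the supremum of all future errors. For a suitable gain they obtained the almost sure rate $O(\sqrt{\ln\ln k/k})$. They called this rate the best one, on the ground that maximum likelihood has it under periodic inputs. They also asked for an algorithm that reaches the best rates automatically. The Cramér–Rao bound has since been attained with projections [4] and, for Gaussian noise, without them [5]. The almost sure rate in [5] has the same order as in [1].

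These results do not say what an arbitrary estimator can achieve along a trajectory. Farrell [6] and Duchi and Haque [7] proved that the order $\sqrt{\ln\ln k/k}$ is unavoidable in the worst case. The general bound in [7] is sharp only up to a constant factor. The lower bound in [8] concerns Robbins–Monro iterates. Hjort and Fenstad [9] found limit laws for the last time an error exceeds $\varepsilon$, and derived optimality properties of maximum likelihood among the estimators to which those laws apply. Exact integral tests and exit probabilities are classical for Brownian motion [10], [11], but they describe one process and do not bound its competitors.

The difficulty is that single-time bounds cannot be added up. An estimator may group its failures together, and so fail at least once with a smaller probability, without being more accurate at any single time. We show that this does happen, and that it gains at most a factor of two.

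The idea is to reflect the parameter about an efficient estimate at the *last* time that estimate fails. The data available at that time can hardly distinguish the parameter from its mirror image, and no estimate is close to both. This adapts the argument behind Lévy's maximal inequality, with time reversed.

Under Assumptions 1 and 2 below, the contributions are as follows.

i) A factor-two lower bound is proved for the locally averaged time-uniform error probability of every estimator (Theorem 1). It holds up to polynomially small terms, for arbitrary symmetric convex regions.

ii) One recursion, which needs no prior bound on the parameter, is almost surely optimal for every regular family of error regions, at almost every parameter and up to $o(k^{-1/2})$ (Theorem 2). An integral test follows (Theorem 3). In particular, with $J_k$ the Fisher information and $n$ the dimension, every estimator $T$ satisfies
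$$\limsup_{k\to\infty}\frac{(T_k-\theta)^\top J_k(T_k-\theta)-2\ln\ln k}{\ln\ln\ln k}\ge n+2\quad\text{a.s.}\tag{1}$$
for almost every $\theta$, and the recursion attains this bound.

iii) For componentwise bands of iterated-logarithm type, the optimal exit probability is determined with its exact constant (Theorem 4). It is attained by limiting the speed of the efficient estimate. This leaves the fixed-time limit behaviour unchanged and halves the exit probability.

Section II states the problem and Section III gives the algorithm. Section IV proves the theorems, Section V gives an example, and Section VI concludes. The lemmas are proved in the Appendix.

### Notation

$\|\cdot\|$ is the Euclidean or operator norm, $\mathbb B$ is the closed unit ball, and $1_A$ is an indicator. For $u\ge0$, put $\operatorname{sat}(x;u)=\max\{-u,\min\{x,u\}\}$. The letter $c$ denotes positive constants that may change from line to line.

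The relations $O$, $o$, $\asymp$ and $\sim$ are uniform over parameters in any fixed bounded set, and never depend on the competing estimator. Events indexed by $k$ hold *with overwhelming probability* (w.o.p.) if they fail with probability $O(k^{-A})$ for every $A$.

## II. Problem formulation

Consider the system and observation
$$y_k=\phi_k^\top\theta+d_k,\qquad s_k=1_{\{y_k\le C\}},\qquad k\ge1.$$
The regressors $\phi_k\in\mathbb R^n$ and the threshold $C$ are known, and $\theta\in\mathbb R^n$ is unknown.

**Assumption 1.** The regressors are deterministic and bounded. There are $N$ and $\delta>0$ such that $\frac1N\sum_{i=k+1}^{k+N}\phi_i\phi_i^\top\ge\delta I_n$ for all $k\ge0$.

**Assumption 2.** The $d_k$ are i.i.d. with known distribution function $F$. Its density $f$ is positive, bounded and locally Lipschitz.

*Remark 1.* These are the conditions for the refined rates in [1], without the moment conditions on the noise. They are in force throughout.

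Put $F_k(\theta)=F(C-\phi_k^\top\theta)$, $f_k(\theta)=f(C-\phi_k^\top\theta)$ and $a_k=f_k/(F_k(1-F_k))$. The argument is omitted when it is the true parameter. Let $L_k$ be the likelihood of $s_1,\dots,s_k$. The score, the information and the Cramér–Rao bound are
$$S_k=\nabla\ln L_k=\sum_{i\le k}a_i\phi_i(F_i-s_i),\qquad J_k=\sum_{i\le k}H_i,\qquad \Delta_k=J_k^{-1},$$
where $H_i=a_if_i\phi_i\phi_i^\top$. Write $\sigma_{k,\nu}^2=(\Delta_k)_{\nu\nu}$.

On bounded parameter sets, the weights $a_if_i$ are uniformly Lipschitz, bounded, and bounded away from zero. Hence there is $\varrho<1$ such that, for large $k$,
$$J_k\asymp kI_n,\quad J_k\le\varrho^2J_{2k},\quad \|\Delta_{k-1}-\Delta_k\|=O(k^{-2}),\quad J_k(\theta')\le(1+c\|\theta-\theta'\|)J_k(\theta).\tag{2}$$

An *estimator* is any sequence $T=(T_k)$ in which $T_k\in\mathbb R^n$ is a function of $s_1,\dots,s_k$. It need not be recursive, unbiased or consistent.

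A *region* is a nonempty closed convex set $K\subseteq\mathbb R^n$ with $K=-K$. The whole space is allowed.

An *envelope* is a positive nondecreasing sequence $b_k\to\infty$ with $b_{2k}^2-b_k^2\to0$. Every envelope satisfies $b_k^2=o(\ln k)$.

We write $\mathbb P_\theta$ for the law of the data. For a cube $Q$, $\mathbb P_Q$ is the joint law of $\theta$ and the data when $\theta$ is uniform on $Q$.

*Remark 2.* A constant estimator is perfect at one parameter. A lower bound for all estimators must therefore involve several parameters or allow an exceptional set, as in Le Cam's theorem on superefficiency (see [12]).

## III. Identification algorithm

The algorithm has three stages. The initial values $z_0$ and $\hat\theta_0$ are arbitrary but fixed, and $\hat J_0=I_n$.

The first stage is the recursion of [1] with a larger step size:
$$z_k=z_{k-1}+k^{-3/4}\phi_k\big(F_k(z_{k-1})-s_k\big).\tag{3}$$

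The second stage is the information-based correction of [5], with a cap on the weight to allow general noise. Put $\hat a_k=\min\{k,a_k(z_{k-1})\}$, $\hat H_k=\hat a_kf_k(z_{k-1})\phi_k\phi_k^\top$ and $\hat J_k=\hat J_{k-1}+\hat H_k$. Then
$$\hat\theta_k=\hat\theta_{k-1}+\hat J_k^{-1}\Big[\hat a_k\phi_k\big(F_k(z_{k-1})-s_k\big)-\hat H_k(\hat\theta_{k-1}-z_{k-1})\Big].\tag{4}$$
Its error is $\tilde\theta_k=\hat\theta_k-\theta$.

The third stage is a rate limiter, used only in Theorem 4. Fix an envelope $(b_k)$ and let $\hat\sigma_{k,\nu}^2=(\hat J_k^{-1})_{\nu\nu}$. Set $\check\theta_k=\hat\theta_k$ when $k$ is a power of two. For $2^i<k<2^{i+1}$ and each coordinate $\nu$, set
$$\check\theta_{k,\nu}=\check\theta_{k-1,\nu}+\operatorname{sat}\Big(\hat\theta_{k,\nu}-\check\theta_{k-1,\nu};\ b_{2^i}(\hat\sigma_{k-1,\nu}-\hat\sigma_{k,\nu})\Big).\tag{5}$$

*Remark 3.* No stage uses a bound on $\theta$ or the excitation constants. Each step takes $O(n^2)$ operations, since $\hat J_k^{-1}$ has a rank-one update.

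*Remark 4.* Between restarts, the intervals $\check\theta_{k,\nu}\pm b_{2^i}\hat\sigma_{k,\nu}$ are nested. While the limiter is active, they shrink only at the end farther from $\hat\theta_{k,\nu}$, where the parameter is less likely to lie. Rule (5) is a discrete form of the bounded-velocity follower of Beneš, Shepp and Witsenhausen [13].

## IV. Convergence

### A. The Cramér–Rao process and a reflection

Let $\zeta_i$ be independent standard normal variables. Define the auxiliary process
$$W_k=\sum_{i\le k}\sqrt{a_if_i}\,\phi_i\zeta_i,\qquad G_k=\Delta_kW_k.$$
Then $\operatorname{Cov}(G_i,G_j)=\Delta_j$ for $i\le j$. It follows that
$$\text{the increments of }G\text{ are independent, and }G_j\text{ is independent of those up to time }j.\tag{6}$$
The increment at time $j$ has covariance $\Delta_{j-1}-\Delta_j$.

**Lemma 1.** W.o.p., $\|S_k\|\le\sqrt k\ln k$, $\|\hat H_k-H_k\|\le k^{-1/3}$, $\|\hat J_k-J_k\|\le k^{2/3}$, and
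$$\|\tilde\theta_k-\Delta_kS_k\|\le k^{-2/3}.\tag{7}$$

**Lemma 2.** For each $\theta$, the data and $(\zeta_i)$ can be coupled with the following properties.

(a) If $t$ is the seventh power of an integer, then $(\zeta_i)_{i>t}$ is independent of $(s_i,\zeta_i)_{i\le t}$.

(b) With probability $1-O(k^{-1/30})$, we have $\sqrt j\,\|\tilde\theta_j-G_j\|\le j^{-1/30}$ for all $j\ge k$.

**Lemma 3.** Let $Q$ be a cube of side $k^{-1/4}$, let $t\ge k$, and put $\theta^*=2\hat\theta_t-\theta$. Under $\mathbb P_Q$, the laws of $(\theta,s_1,\dots,s_t)$ and $(\theta^*,s_1,\dots,s_t)$ are within total variation distance $O(k^{-1/7})$, uniformly in $t$.

### B. A lower bound on the distribution tail

Fix $\gamma=1/400$, and let $\mathcal W_k=\{j:k\le j\le\exp(k^\gamma)\}$. We have not tried to optimize $\gamma$.

**Theorem 1.** Under Assumptions 1 and 2, for every estimator $T$, all regions $K_j$, and every cube $Q$ of side $k^{-1/4}$,
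$$\mathbb P_Q\{\exists j\in\mathcal W_k:\ T_j-\theta\notin K_j\}\ \ge\ \frac12\,\mathbb P_Q\Big\{\exists j\in\mathcal W_k:\ \operatorname{dist}(\tilde\theta_j,K_j)>\frac{k^{-\gamma}}{\sqrt j}\Big\}-O(k^{-\gamma}).\tag{8}$$
The remainder is uniform in $T$, in the regions, and in cubes contained in a fixed bounded set.

*Proof.* We may assume that $k$ is large.

*Step 1: division into cells.* Let $k_0$ be the largest seventh power below $k$. Let $k_i$ be the least seventh power that is at least $(1+k^{-4\gamma})k_{i-1}$, and stop at the first $k_R\ge\exp(k^\gamma)$. Consecutive seventh powers in this range have ratio $1+O(k^{-1/7})$. Thus $k_i/k_{i-1}\le1+2k^{-4\gamma}$ and $R=O(k^{5\gamma})$. Put
$$\mathcal C_i=(k_{i-1},k_i]\cap\mathcal W_k,\qquad \bar K_i=\bigcap_{j\in\mathcal C_i}K_j.$$

By Hoeffding's maximal inequality, w.o.p. the following hold for all $i$ and all $j\in\mathcal C_i$:
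$$\|S_j-S_{k_i}\|\le k^{\gamma/2}\sqrt{k_i-k_{i-1}},\qquad \|S_{k_i}\|\le k^{\gamma/2}\sqrt{k_i}.$$
Together with (2) and (7), this gives, w.o.p.,
$$\max_i\max_{j\in\mathcal C_i}\sqrt{k_i}\,\|\tilde\theta_j-\tilde\theta_{k_i}\|=O(k^{-3\gamma/2})\le\tfrac12k^{-\gamma}.\tag{9}$$

*Step 2: last-exit weights.* Define
$$\chi_i(x)=\big(1-2k^\gamma\sqrt{k_i}\operatorname{dist}(x,\bar K_i)\big)^+,\qquad \omega_i=\big(1-\chi_i(\tilde\theta_{k_i})\big)\prod_{l=i+1}^R\chi_l(\tilde\theta_{k_l}).$$
Each $\chi_i$ is even, equals one on $\bar K_i$, and is $2k^\gamma\sqrt{k_i}$-Lipschitz. The weights telescope:
$$\sum_i\omega_i=1-\prod_l\chi_l(\tilde\theta_{k_l})\le1.$$
If (9) and the event on the right of (8) both hold, then some factor vanishes and the sum equals one.

Let $A_i(\vartheta)$ be the event that $T_j-\vartheta\notin K_j$ for some $j\in\mathcal C_i$. The left side of (8) is at least $\sum_i\mathbb E_Q[1_{A_i(\theta)}\omega_i]$. It therefore suffices to prove
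$$\mathbb E_Q[1_{A_i(\theta)}\omega_i]\ge\tfrac12\mathbb E_Q\,\omega_i-O(Rk^{\gamma-1/30}),\tag{10}$$
because $R^2k^{\gamma-1/30}=O(k^{11\gamma-1/30})=O(k^{-\gamma})$.

*Step 3: the conditional weight is nearly even.* Define
$$\psi_i^\theta(x)=(1-\chi_i(x))\,\mathbb E\prod_{l>i}\chi_l\big(\Delta_{k_l}(J_{k_i}x+W_{k_l}-W_{k_i})\big),$$
with $J$, $\Delta$ and $W$ evaluated at $\theta$. Let $\psi_i=\psi_i^{\theta_0}$, where $\theta_0$ is the centre of $Q$. The function $\psi_i$ is even, takes values in $[0,1]$, vanishes on $\bar K_i$, and is $O(Rk^\gamma\sqrt{k_i})$-Lipschitz.

Use the same $\zeta$'s at $\theta\in Q$ and at $\theta_0$. The argument of $\chi_l$ then changes in $L^1$ by $O\big(k^{-1/4}k_l^{-1/2}(1+\sqrt{k_i}\|x\|)\big)$. Hence
$$|\psi_i^\theta(x)-\psi_i(x)|=O\big(Rk^{\gamma-1/4}(1+\sqrt{k_i}\|x\|)\big).\tag{11}$$

Fix $\theta\in Q$ and an event $A$ determined by $s_1,\dots,s_{k_i}$. By Lemma 2(b), replacing $\tilde\theta$ with $G$ in $\mathbb E_\theta[1_A\omega_i]$ costs $O(Rk^{\gamma-1/30})$. By Lemma 2(a), the result equals $\mathbb E_\theta[1_A\psi_i^\theta(G_{k_i})]$. Now apply (11), with $\mathbb E\sqrt{k_i}\|G_{k_i}\|=O(1)$, and use Lemma 2(b) again. This gives
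$$\mathbb E_\theta[1_A\omega_i]=\mathbb E_\theta[1_A\psi_i(\tilde\theta_{k_i})]+O(Rk^{\gamma-1/30}).\tag{12}$$

*Step 4: reflection.* Put $\theta^*=2\hat\theta_{k_i}-\theta$. Suppose that neither $A_i(\theta)$ nor $A_i(\theta^*)$ occurs. By symmetry and convexity,
$$\tilde\theta_{k_i}=\tfrac12(T_j-\theta)-\tfrac12(T_j-\theta^*)\in K_j\qquad\text{for all }j\in\mathcal C_i,$$
so $\psi_i(\tilde\theta_{k_i})=0$. Since $\psi_i$ is even and $\hat\theta_{k_i}-\theta^*=-\tilde\theta_{k_i}$, we always have
$$1_{A_i(\theta)}\,\psi_i(\hat\theta_{k_i}-\theta)+1_{A_i(\theta^*)}\,\psi_i(\hat\theta_{k_i}-\theta^*)\ge\psi_i(\tilde\theta_{k_i}).$$
By Lemma 3, the two terms on the left have the same $\mathbb P_Q$-expectation up to $O(k^{-1/7})$. Applying (12) with $A=A_i(\theta)$ and with the sure event proves (10). ∎

*Remark 5.* The regions need not be nested or vary smoothly with $j$. Because of the additive remainder, (8) is informative only for probabilities larger than $k^{-\gamma}$. This covers the iterated-logarithm scale, but not the very small fixed-radius tails estimated in [1].

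### C. Almost sure convergence rates

Call a family of regions $K_j(\theta)$ *regular* if, on each bounded parameter set, there is $c$ such that
$$K_j(\theta')\subseteq(1+c\|\theta-\theta'\|)K_j(\theta)\qquad\text{for all }j,\theta,\theta'.$$
Every family that does not depend on $\theta$ is regular. So are the ellipsoids $\{x:x^\top J_j(\theta)x\le b_j^2\}$.

**Theorem 2.** Under Assumptions 1 and 2, let $T$ be an estimator and $K_j(\theta)$ a regular family. For Lebesgue-almost every $\theta$, if
$$\mathbb P_\theta\{T_j-\theta\in K_j(\theta)\text{ for all large }j\}>0,\tag{13}$$
then, $\mathbb P_\theta$-almost surely,
$$\operatorname{dist}(\tilde\theta_j,K_j(\theta))\le j^{-1/2-\gamma/5}\qquad\text{for all large }j.\tag{14}$$

*Proof.* It suffices to treat a unit cube with integer corners. Let $\theta$ be uniform on it, and write $\mathbb P$ for the joint law.

Put $t_l=2^{4^l}$. Let $Q_l$ be the dyadic cube containing $\theta$ whose side is $r_l=t_l^{-1/4}=1/t_{l-1}$. Let $\mathcal G_l$ be generated by $Q_l$ and $s_1,\dots,s_{t_{l-1}}$. These finite $\sigma$-algebras increase with $l$.

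Let $p_l(\theta)$ be the $\mathbb P_\theta$-probability that the inequality in (14) fails for some $j\in[t_l,t_{l+1})$. Let $\bar p_l(\theta)$ be the average of $p_l$ over $Q_l$. Define
$$A_l=\{\exists j\in[t_l,t_{l+1}):\ T_j-\vartheta\notin K_j(\vartheta)\text{ for every }\vartheta\in Q_{l+2}\}.$$
Then $A_l\in\mathcal G_{l+2}$, and $A_l$ implies a failure of $T$ at the true parameter. We claim that, for large $l$,
$$\mathbb P(A_l\mid\mathcal G_l)\ge c\,\bar p_l(\theta)-O(t_l^{-\gamma}).\tag{15}$$

Let $\theta_0$ be the centre of $Q_l$. Choose $c_1$ so that $(1+c_1r_l)K_j(\theta_0)$ contains $K_j(\vartheta)$ for all $\vartheta\in Q_l$. For $j\in[t_l,t_{l+1})$ put
$$K_j'=(1+c_1r_l)K_j(\theta_0)+\sqrt n\,j^{-1}\mathbb B,$$
and put $K'_j=\mathbb R^n$ for other $j$. In this window the diameter of $Q_{l+2}$ is at most $\sqrt n/j$. Hence $T_j-\theta\notin K_j'$ implies $A_l$.

The function $\ln L_{t_{l-1}}$ is $O(t_{l-1})$-Lipschitz, so it varies by $O(1)$ over $Q_l$. The conditional density of $\theta$ given $\mathcal G_l$ is therefore at least a constant times the uniform density on $Q_l$.

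Let $T'$ be the estimator obtained from $T$ by replacing the first $t_{l-1}$ observations with their conditioned values. The observations are independent given $\theta$, so
$$\mathbb P(A_l\mid\mathcal G_l)\ge c\,\mathbb P_{Q_l}\{\exists j:\ T'_j-\theta\notin K_j'\}.$$
Apply Theorem 1 with $k=t_l$. This is possible because $[t_l,t_l^4)\subseteq\mathcal W_{t_l}$ for large $l$.

The projection of $x$ onto a region has norm at most $\|x\|$. Regularity therefore gives, for $\theta\in Q_l$ and $j\in[t_l,t_{l+1})$,
$$\operatorname{dist}(x,K_j(\theta))\le\operatorname{dist}(x,K_j')+\sqrt n/j+O(r_l\|x\|).$$
Here $r_l\le j^{-1/16}$ and $t_l^{-\gamma}\le j^{-\gamma/4}$. Also $\|\tilde\theta_j\|=O(j^{-1/2}\ln j)$ w.o.p. Hence the probability on the right of (8) is at least $\bar p_l-O(t_l^{-1})$, which proves (15).

Apply Lévy's conditional Borel–Cantelli lemma [14] separately to even and odd $l$. Almost surely, if only finitely many $A_l$ occur, then $\sum_l\mathbb P(A_l\mid\mathcal G_l)<\infty$. By (15) and Fubini's theorem, $\sum_l\bar p_l(\theta)<\infty$ for almost every $\theta$ that satisfies (13).

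Finally, fix $B>0$. The indicator of $\{\sum_{i\le l}\bar p_i\le B\}$ is constant on the cubes of level $l$. Therefore
$$\int\sum_lp_l\,1_{\{\sum_{i\le l}\bar p_i\le B\}}\,d\theta=\int\sum_l\bar p_l\,1_{\{\sum_{i\le l}\bar p_i\le B\}}\,d\theta\le B.$$
So $\sum p_l<\infty$ almost everywhere on $\{\sum\bar p_l<\infty\}$. The ordinary Borel–Cantelli lemma gives (14). ∎

To make Theorem 2 explicit we need the exit probabilities of $G$. The matrix $J_k/k$ need not converge, so the Brownian formulas do not apply directly.

Fix an envelope, and put $\bar b_i=b_{2^i}$ and $\mathcal B_i=\{2^i,\dots,2^{i+1}\}$. Let $\kappa_p$ be $\frac12(2\pi)^{-p/2}$ times the volume of the unit ball of $\mathbb R^p$, so that $\kappa_1=(2\pi)^{-1/2}$. We use two norms:
$$\text{ellipsoid:}\qquad |x|_j=\|J_j^{1/2}x\|,\qquad \pi_i=\kappa_n\bar b_i^{\,n}e^{-\bar b_i^2/2}\ln\frac{\det J_{2^{i+1}}}{\det J_{2^i}};$$
$$\text{box:}\qquad |x|_j=\max_\nu\frac{|x_\nu|}{\sigma_{j,\nu}},\qquad \pi_i=\kappa_1\bar b_ie^{-\bar b_i^2/2}\sum_\nu\ln\frac{\sigma_{2^i,\nu}^2}{\sigma_{2^{i+1},\nu}^2}.$$
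By (2), each logarithm here lies between two positive constants for large $i$.

**Lemma 4.** Let the levels $\beta_i>0$, which may depend on $m$, satisfy $\sup_{i\ge m}|\beta_i^2-\bar b_i^2|\to0$ as $m\to\infty$. For either norm, put $E_i=\{\max_{j\in\mathcal B_i}|G_j|_j>\beta_i\}$ and $\Sigma=\sum_{i=m}^{m'}\pi_i$. Then, as $m\to\infty$ and uniformly in $m'\ge m$,
$$(1-o(1))\Sigma-O(\Sigma^2)\le\mathbb P\Big(\bigcup_{i=m}^{m'}E_i\Big)\le(1+o(1))\Sigma.$$

**Theorem 3.** Under Assumptions 1 and 2, let $(b_k)$ be an envelope and put
$$\mathcal I=\sum_k\frac{b_k^n}{k}\,e^{-b_k^2/2}.$$

(a) If $\mathcal I<\infty$, then for every $\theta$, almost surely, $\tilde\theta_k^\top J_k\tilde\theta_k\le b_k^2$ for all large $k$.

(b) If $\mathcal I=\infty$, then for every estimator $T$ and almost every $\theta$, almost surely, $(T_k-\theta)^\top J_k(T_k-\theta)>b_k^2$ infinitely often.

*Proof.* Use the ellipsoid norm. The series $\mathcal I$ and $\sum\pi_i$ converge together. By Lemma 2(b), almost surely $|\tilde\theta_j-G_j|_j=O(j^{-1/30})$.

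For (a), take $\beta_i=\bar b_i-2^{-i/31}$. By Lemma 4, almost surely only finitely many $E_i$ occur. This gives the claim.

For (b), take $\beta_i=\bar b_{i+1}+2^{-i\gamma/6}$ and fix a small $\varepsilon>0$. For each large $m$, choose $m'$ with $\Sigma\in[\varepsilon,2\varepsilon]$. Lemma 4 gives $\mathbb P(\bigcup_{i\ge m}E_i)\ge\varepsilon/2$. So infinitely many $E_i$ occur with positive probability. On that event (14) fails for the ellipsoids $K_j(\theta)=\{x:|x|_j\le b_j\}$. This holds at every $\theta$, so by Theorem 2 condition (13) fails for almost every $\theta$. ∎

*Remark 6.* If $b_k^2=2\ln\ln k+\beta\ln\ln\ln k$ for large $k$, then $\mathcal I<\infty$ exactly when $\beta>n+2$. This proves (1), and shows that for $\hat\theta$ the upper limit in (1) is at most $n+2$ at every $\theta$. Since $J_k\asymp kI_n$, it also confirms, at almost every parameter, the assertion in [1] that the order $\sqrt{\ln\ln k/k}$ cannot be improved.

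### D. The optimal time-uniform tail

Consider the probability that some component of the error leaves its band at some time from $k$ on:
$$\Pi_k(T,\theta)=\mathbb P_\theta\{\exists j\ge k,\ \exists\nu:\ |T_{j,\nu}-\theta_\nu|>b_j\sigma_{j,\nu}(\theta)\}.$$
Put
$$\Gamma_k=\frac n{\sqrt{2\pi}}\sum_{j\ge k}\frac{b_j}j\,e^{-b_j^2/2}.$$

**Theorem 4.** Under Assumptions 1 and 2, let $(b_k)$ be an envelope with $\Gamma_1<\infty$.

(a) $\Pi_k(\hat\theta,\theta)\sim\Gamma_k$, uniformly on bounded sets.

(b) $\Pi_k(\check\theta,\theta)\le(\frac12+o(1))\Gamma_k$, uniformly on bounded sets. Moreover, $\sqrt k(\check\theta_k-\hat\theta_k)\to0$ in probability.

(c) Suppose also that
$$\Gamma_{\lceil\exp(k^\gamma)\rceil}=o(\Gamma_k).\tag{16}$$
Then, for every ball $\Theta\subset\mathbb R^n$ of positive radius,
$$\inf_T\frac1{\operatorname{vol}\Theta}\int_\Theta\Pi_k(T,\theta)\,d\theta\ \sim\ \inf_T\sup_{\theta\in\Theta}\Pi_k(T,\theta)\ \sim\ \frac12\Gamma_k.$$

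Condition (16) holds for $b_k^2=2\alpha\ln\ln k$ with $\alpha>1$. It also holds for $b_k^2=2\ln\ln k+\beta\ln\ln\ln k$ with $\beta>3$.

*Proof.* Use the box norm. The numbers $h_i=\bar b_ie^{-\bar b_i^2/2}$ are eventually nonincreasing, and $h_{i+1}/h_i\to1$. Hence $h_m=o(\sum_{i\ge m}h_i)$. Since $\ln\sigma_{2^i,\nu}^2=-i\ln2+O(1)$, summation by parts gives
$$\sum_{i\ge m}\pi_i=n\kappa_1\ln2\sum_{i\ge m}h_i+O(h_m)\sim\Gamma_k\qquad\text{when }2^m\asymp k.\tag{17}$$
Also $\Gamma_k=k^{-o(1)}$, so polynomially small probabilities are negligible.

*(a)* Combine Lemma 2(b), Lemma 4 and (17). For the upper bound, use the blocks that meet $[k,\infty)$, with $\beta_i=\bar b_i-2^{-i/31}$. For the lower bound, use the blocks contained in $[k,\infty)$, with $\beta_i=\bar b_{i+1}+2^{-i/31}$.

*(b)* Fix a coordinate $\nu$ and a block $t\le j<2t$, where $t=2^i$. Write $b=b_t$, $\sigma_j=\sigma_{j,\nu}$, $X_j=G_{j,\nu}$ and $u_j=b(\sigma_{j-1}-\sigma_j)$. The Gaussian version of (5) is
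$$Y_t=X_t,\qquad Y_j=Y_{j-1}+v_j,\qquad v_j=\operatorname{sat}(X_j-Y_{j-1};u_j).$$

*Reduction to $Y$.* The value $Y_j$ is the median of $Y_{j-1}-u_j$, $X_j$ and $Y_{j-1}+u_j$. If $\hat u_j$ denotes the speed limit in (5), induction gives
$$\max_j|\check\theta_{j,\nu}-\theta_\nu-Y_j|\le\max_j|\tilde\theta_{j,\nu}-X_j|+\sum_j|\hat u_j-u_j|.$$
We have $\hat\sigma_{j-1,\nu}^2-\hat\sigma_{j,\nu}^2=(\hat J_{j-1}^{-1}\hat H_j\hat J_j^{-1})_{\nu\nu}$, and likewise without hats. So Lemma 1 gives $\hat u_j-u_j=O(bt^{-11/6})$ w.o.p. By Lemma 2(b), there is $\varepsilon=ct^{-1/30}$ such that, with probability $1-O(t^{-1/30})$,
$$|\check\theta_{j,\nu}-\theta_\nu-Y_j|\le\varepsilon\sigma_j\qquad\text{throughout the block.}\tag{18}$$
Put $\beta=b-\varepsilon$. It remains to bound the probability that $|Y_j|>\beta\sigma_j$ somewhere in the block.

*Probability of a first exit.* Let $D_j=X_j-Y_j$ and $\eta_j=X_j-X_{j-1}$. Then
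$$D_t=0,\qquad v_j=\operatorname{sat}(D_{j-1}+\eta_j;u_j),\qquad D_j=D_{j-1}+\eta_j-v_j.\tag{19}$$
By (6), the pair $(D_j,v_j)$ is independent of $X_j\sim N(0,\sigma_j^2)$.

A first exit upwards at time $j>t$ requires
$$\beta\sigma_j+D_j<X_j\le\beta\sigma_j+D_j+u_j+v_j.$$
This interval is empty if $D_j<0$, because then $v_j=-u_j$. The corresponding interval for a downward exit has length $u_j-v_j$, and is empty if $D_j>0$. The two intervals have total length $2u_j$ and lie in $\{|x|\ge\beta\sigma_j+|D_j|\}$.

Put $\lambda_j=\beta/\sigma_j$, $q_j=\lambda_ju_j$ and $x_j=\lambda_jD_j$. Bounding the normal density on these intervals gives
$$\mathbb P\{\text{first exit at }j\}\le\frac{2\kappa_1e^{-\beta^2/2}}{\beta}\;q_j\,\mathbb Ee^{-|x_j|}.\tag{20}$$
Here $q_j=O(b^2/t)$, and $\sum_jq_j\sim b^2\ln(\sigma_t/\sigma_{2t})\asymp b^2$.

*The factor one half.* Let $w(x)=|x|+e^{-|x|}-1$. Then $|w'(x)|=1-e^{-|x|}$, and $w''(x)=e^{-|x|}$ is Lipschitz.

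By (19), $x_j$ is obtained from $\lambda_jD_{j-1}$ in two steps. First an independent centred normal variable is added, with variance
$$\lambda_j^2(\sigma_{j-1}^2-\sigma_j^2)=(2+o(1))q_j.$$
Then the result is moved towards zero by $q_j$, stopping at zero. Taylor's formula gives, uniformly in the block,
$$\mathbb Ew(x_j)=\mathbb Ew(\lambda_jD_{j-1})+q_j\big(2\,\mathbb Ee^{-|x_j|}-1+o(1)\big).$$
Since $\lambda_j\ge\lambda_{j-1}$, we have $w(\lambda_jD_{j-1})\ge w(x_{j-1})$. Also, (19) gives $\mathbb ED_j^2\le\sigma_t^2$, so $\mathbb Ew(x_{2t-1})=O(b)$. Summing over the block yields
$$\sum_jq_j\,\mathbb Ee^{-|x_j|}\le\big(\tfrac12+o(1)\big)\sum_jq_j.$$

An exit at the initial time $t$ has probability $O(b^{-1}e^{-b^2/2})$. By (20), the exit probability for the block is at most
$$\big(\tfrac12+o(1)\big)\,\kappa_1be^{-b^2/2}\ln(\sigma_t^2/\sigma_{2t}^2).$$
Sum over coordinates and blocks, and use (17) and (18). This proves the first claim of (b).

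For the second claim, suppose that $D_j>0$, and let $l<j$ be the last time with $D_l\le0$. Then
$$D_j\le X_j-X_l-b(\sigma_l-\sigma_j)\le X_j-X_l-\frac b{2\sigma_t}(\sigma_l^2-\sigma_j^2).$$
As $l$ decreases, $X_j-X_l$ is a Brownian motion sampled at the times $\sigma_l^2-\sigma_j^2$. The exponential maximal inequality and symmetry give $\mathbb P\{|D_j|>x\sigma_t\}\le2e^{-bx}$. Since $b\to\infty$, the claim follows from (18) and Lemma 2(b).

*(c)* The upper bounds follow from (b). For the lower bounds, let $Q\subset\Theta$ be a cube of side $k^{-1/4}$ with centre $\theta_0$. Apply Theorem 1 to
$$K_j=\{x:\ |x_\nu|\le(1+ck^{-1/4})\,b_j\sigma_{j,\nu}(\theta_0)\text{ for all }\nu\}.$$
By (2), for suitable $c$ this box contains the band of every $\theta\in Q$.

Outside an event of probability $O(k^{-1/30})$, the event on the right of (8) contains each $E_i$ with $\mathcal B_i\subseteq\mathcal W_k$. Here the levels are
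$$\beta_i=(1+c'k^{-1/4})\bar b_{i+1}+c'k^{-\gamma}$$
for a large enough constant $c'$. On these blocks $\bar b_{i+1}^2=o(k^\gamma)$, so $\beta_i^2-\bar b_i^2\to0$ uniformly. By Lemma 4, (16) and (17), the union of these events has probability $(1+o(1))\Gamma_k$.

Thus the average of $\Pi_k(T,\cdot)$ over $Q$ is at least $(\frac12-o(1))\Gamma_k$, uniformly in $T$ and $Q$. Disjoint cubes of this size fill $\Theta$ up to volume $o(1)$, which completes the proof. ∎

*Remark 7.* The proof of (c), together with (b), shows that $\frac12$ in (8) cannot be replaced by a larger constant. The optimal value $\Gamma_k/2$ does not depend on the inputs, the noise law or the parameter.

*Remark 8.* Part (a) uses only the expansion (7). If $f$ is log-concave, the maximum likelihood estimate also satisfies (7). Indeed, $\ln L_k$ is then concave. By (A.2) below, w.o.p. its gradient points strictly inwards on the sphere of radius $k^{-2/3}$ about $\theta+\Delta_kS_k$, so the maximizer lies inside. Under (16), the exit probability of maximum likelihood is therefore asymptotically twice the minimax value.

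## V. Example

Because the effects are on an iterated-logarithm scale, we give a closed-form example in place of a simulation. Take the system simulated in [1], which has $n=2$, Gaussian noise and non-periodic inputs.

By Theorem 3, recursion (4) eventually satisfies
$$\tilde\theta_k^\top J_k\tilde\theta_k\le2\ln\ln k+(4+\varepsilon)\ln\ln\ln k\qquad\text{a.s.}$$
for every $\varepsilon>0$. No estimator achieves $\varepsilon=0$ on a parameter set of positive measure.

For the bands with $b_j=2\sqrt{\ln\ln j}$, we have
$$\Gamma_k\sim\frac{2\sqrt{(2/\pi)\ln\ln k}}{\ln k}.$$
This is the asymptotic exit probability of recursion (4) and of maximum likelihood. The rate limiter (5) attains the minimax value $\sqrt{(2/\pi)\ln\ln k}\,/\ln k$.

## VI. Conclusion

Under deterministic uniform persistent excitation, one projection-free recursion comes within a factor of two of every estimator in the time-uniform sense of Theorem 1. A constant factor does not affect almost sure statements. The recursion therefore has the best regular almost sure rates at almost every parameter, up to $o(k^{-1/2})$. The factor does affect exit probabilities, and for componentwise bands a rate limiter recovers all of it.

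Two questions remain. For ellipsoids in dimension $n\ge2$, we have the integral test but not the optimal constant in the exit probability. For inputs generated by feedback, the future information need not be symmetric under the reflection, and the proof of Theorem 1 does not apply.

## Appendix: Lemmas and the proofs

**Lemma A.1.** Let $e_k=z_k-\theta$. For every integer $p\ge1$, $\mathbb E_\theta\|e_k\|^{2p}=O(k^{-3p/4})$.

*Proof.* Put $\rho_k=k^{-3/4}$. The steps of (3) are $O(\rho_k)$, and $F$ is Lipschitz. Hence
$$e_{k+N}=e_k-\rho_kg_k(e_k)+\rho_k\xi_k+O(\rho_k^2),\qquad g_k(e)=\sum_{i=k+1}^{k+N}\phi_i\big(F_i(\theta)-F_i(\theta+e)\big),$$
where $\xi_k$ is bounded, centred and independent of $e_k$.

Every summand of $e^\top g_k(e)$ is nonnegative. By Assumption 1, one of them has $|\phi_i^\top e|\ge\sqrt\delta\|e\|$. Since $f$ is bounded below on bounded sets,
$$e^\top g_k(e)\ge c\|e\|\min\{\|e\|,1\}.$$

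Let $V(e)=\|e\|^{2p}\exp\sqrt{1+\|e\|^2}$. Then
$$\nabla V(e)=V(e)\big(2p\|e\|^{-2}+(1+\|e\|^2)^{-1/2}\big)e,$$
so $\nabla V(e)^\top g_k(e)\ge cV(e)$. Within distance $O(\rho_k)$ of $e$, the gradient and Hessian of $V$ are $O(V(e)+\|e\|^{2p-2}+\rho_k^{2p-2})$. For any fixed $\varepsilon>0$, Young's inequality gives $\rho_k^2\|e\|^{2p-2}\le\varepsilon\rho_kV(e)+O(\rho_k^{p+1})$. By Taylor's formula, for large $k$,
$$\mathbb EV(e_{k+N})\le(1-c\rho_k)\,\mathbb EV(e_k)+O(\rho_k^{p+1}).$$
Since $\rho_k^p/\rho_{k+N}^p=1+o(\rho_k)$, induction gives $\mathbb EV(e_k)=O(\rho_k^p)$. ∎

**Proof of Lemma 1.** The bound on $S_k$ is Hoeffding's inequality. From (4),
$$\hat J_k\tilde\theta_k=\tilde\theta_0+S_k+\sum_{i\le k}(\hat a_i-a_i)\phi_i(F_i-s_i)+\sum_{i\le k}r_i,\tag{A.1}$$
where $r_i=\hat a_i\phi_i\big[F_i(z_{i-1})+f_i(z_{i-1})\phi_i^\top e_{i-1}-F_i\big]$.

If $\|e_{i-1}\|\le1$ and $i$ is large, the cap is inactive. Then $\hat a_i-a_i$ and $\hat H_i-H_i$ are $O(\|e_{i-1}\|)$, and $r_i=O(\|e_{i-1}\|^2)$. In all cases these quantities are bounded by a polynomial in $i$. By Lemma A.1, $\|e_{i-1}\|\le1$ w.o.p. Thus, in every $L^p$,
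$$\hat a_i-a_i=O(i^{-3/8}),\quad \hat H_i-H_i=O(i^{-3/8}),\quad r_i=O(i^{-3/4}),\quad \hat J_k-J_k=O(k^{5/8}).$$

The first sum in (A.1) is a martingale, and is $O(k^{1/8})$ in $L^p$ by Burkholder's inequality [14]. The second is $O(k^{1/4})$ in $L^p$. By Markov's inequality, all these bounds hold w.o.p. once their exponents are raised by $1/30$. This proves the claims for $\hat H_k$ and $\hat J_k$. It also gives $\hat J_k^{-1}-\Delta_k=O(k^{-4/3})$ w.o.p., and (7) follows from (A.1). ∎

**Proof of Lemma 2.** Let $U$ and $U'$ be the increments of $S$ and $W$ over a block of length $m$. Their summands have matching first two moments and bounded third moments.

Let $h$ be 1-Lipschitz. Convolution with a Gaussian kernel of width $m^{1/3}$ changes $h$ by $O(m^{1/3})$ and makes its third derivatives $O(m^{-2/3})$. Replacing the summands one at a time gives $|\mathbb Eh(U)-\mathbb Eh(U')|=O(m^{1/3})$. By Kantorovich–Rubinstein duality, there is a coupling with $\mathbb E\|U-U'\|=O(m^{1/3})$.

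Use this coupling independently on the blocks $((l-1)^7,l^7]$. Within each block, draw the $s_i$ given $U$ and the $\zeta_i$ given $U'$ from their conditional laws. This proves (a).

The total coupling error of the blocks that meet $[1,2k]$ has mean $O(k^{3/7})$. W.o.p., $S$ and $W$ oscillate by at most $k^{3/7}\ln k$ within each of these blocks. By Markov's inequality,
$$\max_{j\le2k}\|S_j-W_j\|=O(k^{1/2-1/28})$$
with probability $1-O(k^{-1/28})$. Sum the exceptional probabilities over $k,2k,4k,\dots$ and use (7). This proves (b). ∎

**Proof of Lemma 3.** Fix $\theta$ and put $r=t^{-1/2}\ln^2t$. For $\|h\|\le r$, the vector $S_t(\theta+h)-S_t+J_th$ is a sum of $t$ independent terms. Each term is $O(r)$ and has mean $O(r^2)$. The sum is $O(t)$-Lipschitz in $h$. Hoeffding's inequality on a $1/t$-net gives, w.o.p.,
$$\sup_{\|h\|\le r}\|S_t(\theta+h)-S_t+J_th\|=O(\ln^4t).\tag{A.2}$$
Integrating along a segment, we obtain
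$$\ln L_t(\theta+h)-\ln L_t(\theta)=h^\top\big(S_t-\tfrac12J_th\big)+O(r\ln^4t).$$
Take $h=\theta^*-\theta=2\tilde\theta_t$. By Lemma 1, w.o.p. $\|h\|\le r$ and $S_t-\frac12J_th=O(t^{1/3})$. Hence $L_t(\theta^*)/L_t(\theta)=1+O(t^{-1/6}\ln^2t)$ w.o.p.

For fixed data, $\theta\mapsto\theta^*$ is an involution that preserves Lebesgue measure. The total variation distance therefore equals
$$\mathbb E_Q\Big(1-1_Q(\theta^*)\frac{L_t(\theta^*)}{L_t(\theta)}\Big)^+.$$
When $\|h\|\le r$, we have $\theta^*\in Q$ unless $\theta$ lies within $r$ of the boundary of $Q$. That event has probability $O(rk^{1/4})$. Since $t\ge k$, the distance is $O(k^{-1/7})$. ∎

**Proof of Lemma 4.**

*Step 1: one ellipsoid over a short window.* Let $(X_j,V_j,p)$ be either $(G_j,\Delta_j,n)$ or $(G_{j,\nu},\sigma_{j,\nu}^2,1)$. Write $\|x\|_j=\|V_j^{-1/2}x\|$. Let $t'\in\{2t,4t\}$, and let $\beta\to\infty$ with $\beta^2=O(\ln t)$. We show that
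$$\mathbb P\Big\{\max_{t\le j\le t'}\|X_j\|_j>\beta\Big\}\sim\kappa_p\beta^pe^{-\beta^2/2}\ln\frac{\det V_t}{\det V_{t'}}.\tag{A.3}$$

Put $Z_j=X_j-X_t$, $\mathcal E_j=\{x:\|x\|_j\le\beta\}$ and $\mathcal A_j=\bigcap_{l=t}^j(\mathcal E_l-Z_l)$. The first exit occurs at $j>t$ exactly when $X_j-Z_j\in\mathcal A_{j-1}\setminus\mathcal A_j$. By (6), this has probability
$$\mathbb E\int_{\mathcal A_{j-1}\setminus\mathcal A_j}g_j\,e^{-\|x+Z_j\|_j^2/2}\,dx,\qquad g_j=(2\pi)^{-p/2}(\det V_j)^{-1/2}.$$
On the domain of integration,
$$\beta<\|x+Z_j\|_j\le\beta\big(1+O(1/t)\big)+O(\sqrt t)\,\|Z_j-Z_{j-1}\|.$$
So the exponential is at most $e^{-\beta^2/2}$. It is at least $(1-o(1))e^{-\beta^2/2}$ when all increments of $Z$ have norm at most $t^{-3/4}$, which holds w.o.p.

Let $\mu=\max_j\|Z_j\|_j$. Doob's inequality gives $\mathbb E\mu=O(1)$. The norms $\|\cdot\|_j$ increase with $j$, so
$$\{x:\|x\|_j\le\beta-\mu\}\subseteq\mathcal A_j\subseteq\mathcal E_j.$$
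Thus $\operatorname{vol}\mathcal E_j-\operatorname{vol}\mathcal A_j=O(\mu\beta^{p-1}t^{-p/2})$. The sequence $g_j$ is nondecreasing and $O(t^{p/2})$. Summation by parts gives
$$\sum_jg_j(\operatorname{vol}\mathcal A_{j-1}-\operatorname{vol}\mathcal A_j)=2\kappa_p\beta^p\sum_j\Big(\sqrt{\tfrac{\det V_{j-1}}{\det V_j}}-1\Big)+O(\mu\beta^{p-1}).$$
The last sum is asymptotic to $\frac12\ln(\det V_t/\det V_{t'})$. An exit at time $t$ has probability $O(\beta^{p-2}e^{-\beta^2/2})$. This proves (A.3).

*Step 2: boxes.* The matrices $\Delta_j$ have bounded condition number, and $\operatorname{Cov}(G_l,G_j)=\Delta_j$ for $l\le j$. So distinct coordinates, taken at any two large times, have correlation at most some $\varrho_0<1$ in absolute value.

Suppose that coordinates $\nu\ne\nu'$ both exit during $[t,t']$. Then the Gaussian field
$$\pm G_{j,\nu}/\sigma_{j,\nu}\pm G_{l,\nu'}/\sigma_{l,\nu'},\qquad t\le j,l\le t',$$
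exceeds $2\beta$. Its expected maximum is $O(1)$, and its variances are at most $2+2\varrho_0$.

The Borell–TIS inequality [15] states that the maximum of a centred Gaussian field with variances at most $v$ exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2v)}$. The joint exit therefore has probability $o(e^{-\beta^2/2})$. So the exit probability for the box is asymptotic to the sum of (A.3) over the coordinates.

*Step 3: different blocks.* For either norm we now have $\mathbb P(E_i)\sim\pi_i$. This gives the upper bound in the lemma. The case $t'=4t$ gives $\mathbb P(E_i\cup E_{i+1})\sim\pi_i+\pi_{i+1}$. Hence $\mathbb P(E_i\cap E_{i+1})=o(\pi_i)$.

Let $l\ge i+2$. A linear form in $(G_j)_{j\in\mathcal B_l}$ equals $x^\top W_{2^l}$, for some $x$, plus a term independent of $W_1,\dots,W_{2^l}$. By (2), $J_{2^{i+1}}\le\varrho^{2(l-i-1)}J_{2^l}$. So its correlation with any linear form in $(G_j)_{j\in\mathcal B_i}$ is at most $r=\varrho^{\,l-i-1}$.

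We use Nelson's hypercontractivity theorem [16, Ch. 5] in the following form. If all linear forms of two jointly Gaussian vectors have cross-correlation at most $r$, then events $E$ and $E'$ determined by the respective vectors satisfy
$$\mathbb P(E\cap E')\le\big(\mathbb P(E)\mathbb P(E')\big)^{1/(1+r)}.$$

For fixed $i$, the indices with $2\le l-i\le\bar b_i^2$ contribute $O(\bar b_i^2\pi_i^{2/(1+\varrho)})=o(\pi_i)$ in total. For $l-i>\bar b_i^2$, the envelope condition gives $\ln(1/(\pi_i\pi_l))=O(l-i)$. Since $\varrho^{\,l-i-1}(l-i)$ is bounded, $\mathbb P(E_i\cap E_l)=O(\pi_i\pi_l)$. The pairwise intersections therefore sum to $o(\Sigma)+O(\Sigma^2)$. Bonferroni's inequality gives the lower bound. ∎
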